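\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{innerassumption}{Assumption}
\newenvironment{assumption}[1]{\renewcommand{\theinnerassumption}{#1}\innerassumption}{\endinnerassumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\T}{\mathcal{T}}
\newcommand{\te}{\tilde{\eta}}

\title{A Short Proof of the Uniform Linear Representation in Censored Quantile Regressions with Endogeneity and Heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-nested-step (TNS) estimator of \citet{wang} is a chain of series quantile regressions. Each uses an estimated control variable and a subsample chosen by the preceding regression. Its limit theory rests on a linear representation that is uniform in the quantile level.

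This paper gives a short, elementary proof of that representation. We linearize one regression simultaneously for all nearly correct subsamples, after which the chain is handled by a deterministic induction. The only probability inequalities needed are those of Markov and Bernstein. The convergence rate and the Gaussian limit follow. The original statement omits several regularity conditions. We supply them and show by example that the statement fails if any one of them is deleted.

\medskip
\noindent Key words: Bahadur representation, censored quantile regression, control function, series estimation

\noindent JEL code: C13, C14, C34, C36
\end{abstract}

\section{Introduction}

The regression quantiles of \citet{kb} solve a convex problem, but the censored version of \citet{powell} does not. \citet{bh}, \citet{kp} and \citet{ch} restored convexity by first selecting observations whose conditional quantile lies above the censoring point. \citet{chen} selected them sequentially, moving down from a high quantile level. \citet{bp}, \citet{lee} and \citet{cfk} treated endogeneity in quantile models through a control variable. See \citet{survey} for a recent survey.

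\citet{wang} combined sequential selection with a control variable that enters through a growing series. The central result of that paper, its Theorem 4, is a uniform linear representation of the whole coefficient vector. Its Theorem 3, the convergence rate, prepares for this result, and its Theorem 5, the Gaussian limit, is deduced from it.

The original proof is the only one we know. It obtains a preliminary rate and sharpens it. It then repeats both arguments along the quantile grid, adding up conditional failure probabilities, and once more between grid points. Finally it expands an approximate first-order condition. This takes seven function classes, two lemmas of \citet{bccf}, and three lemmas from a supplement that was not available to us. Related results do not cover the estimator. \citet{bccf} and \citet{cvc} treat series quantile processes with observed regressors and no selection. \citet{cfk} treat one quantile level in fixed dimension, under an entropy condition on the first step.

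This paper replaces that proof with a single linearization. First, we condition on the regressors and instruments. The estimated control variable is then fixed, and only $n^{O(J)}$ subsamples can be selected when there are $J$ series terms. One union bound covers them all, so the dependence between successive regressions never has to be studied. Second, we apply convexity around the proposed linear approximation. This gives the rate and the representation together, with no consistency step and no first-order condition. Third, the averages that involve only the design are indexed by the scalar quantile level, and second moments on a grid control them. No chaining, symmetrization, entropy integral or matrix concentration inequality is used for the rate or the representation.

The conclusion, the range of quantile levels and the growth condition $J^3\zeta_0^2\ln^3n=o(n)$ are those of \citet{wang}, and three of the original conditions are not needed. Taken literally, however, the original assumptions do not imply the theorem. What we prove is the theorem with the missing conditions added, as Assumption B below.

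The individual devices are known. Bernstein's inequality with monotone rounding goes back to \citet{bahadur}. The conditional pivotality of the score was exploited by \citet{pwy} and \citet{bccf}. Convexity around the linear approximation is the method of \citet{pollard} and \citet{hp}, and checking the sign of the score on a sphere appears in \citet{portnoy}. That an accurate fit at one level selects a valid subsample at the next is the idea of \citet{chen}, also used by \citet{wang}. Our contribution is the way these are combined.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 contains the counterexamples. Section 5 concludes, and the Appendix gives the proofs.

\section{Model and Estimation}

\textbf{Notations}: $\En$ is the average over $i=1,\dots,n$, and $\|\cdot\|$ is the Euclidean or operator norm. For scalars $c=(c_i)$, let $|c|_\infty=\max_i|c_i|$. For scalars or vectors, define the seminorms $\|c\|_n=\|\En cc'\|^{1/2}$ and $\|c\|_P=\|Ecc'\|^{1/2}$. The Cauchy--Schwarz inequality gives
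\begin{equation}\label{cs}
\|\En c\tilde c'\|\le\|c\|_n\|\tilde c\|_n,\qquad \|Ec\tilde c'\|\le\|c\|_P\|\tilde c\|_P .
\end{equation}
Constants implied by $\lesssim$ and $\asymp$ do not depend on $n$, $i$ or the quantile level.

\subsection{Model}

We observe $(Y,R,Z)$, where $R$ is an endogenous regressor and the instrument vector $Z$ includes the exogenous regressors $X$. The model is
\begin{equation}\label{model}
\begin{gathered}
Y=\max\{Y^*,0\},\qquad Y^*=q(U),\qquad q(\tau)=X'\beta(\tau)+R\alpha(\tau)+m(V,\tau),\\
R=h(Z)+\sigma(Z)F_{\epsilon^*}^{-1}(V).
\end{gathered}
\end{equation}
Write $A=(R,Z)$. The control variable $V=v(A)$ is uniform on $(0,1)$. The rank $U$ is uniform on $(0,1)$ and independent of $A$, and $q(\cdot)$ is continuous and strictly increasing. Let $F$ be the distribution function of $Y^*$ given $A$, and let $f(\tau)$ be its density at $q(\tau)$. Then
\begin{equation}\label{rank}
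1\{Y<y\}=1\{U<F(y)\}\qquad\text{for every }y>0 .
\end{equation}
A subscript $i$ denotes the value for the $i$th observation.

\subsection{TNS Estimation}

\noindent\textit{Step 1: the control variable.} An estimator $\hat v$ is computed from $A_1,\dots,A_n$, and $\hat V_i=\hat v(A_i)$. Let $P_J$ be a vector of $J$ basis functions, and let $T_i$ indicate that $A_i$ lies in a nonrandom trimming set, which may grow with $n$. Define
\[
W_i=T_i(X_i',R_i,P_J(V_i)')',\qquad \hat W_i=T_i(X_i',R_i,P_J(\hat V_i)')' ,
\]
which have dimension $p\asymp J$. Trimmed observations play no part in the second step. We therefore set all their second-step quantities, including $\hat V_i-V_i$, to zero, and statements about an individual observation refer to $T_i=1$.

\medskip
\noindent\textit{Step 2: the quantile regressions.} The target is $\theta(\tau)=(\beta(\tau)',\alpha(\tau),\delta(\tau)')'$ for $\tau\in\T=[\tau_L,\tau_U]\subset(0,1)$, where $P_J(v)'\delta(\tau)$ approximates $m(v,\tau)$. Take a threshold $\te_n>0$ and a grid $\tau_0>\tau_1>\dots>\tau_L$ in $\T$ with fixed endpoints and mesh $O(1/L)$. Recursively, $\hat\theta(\tau)$ is any minimizer of $\En\hat D_\tau\rho_\tau(Y-\hat W'\theta)$, where $\rho_\tau(u)=u(\tau-1\{u<0\})$ and
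\[
\hat D_{\tau i}=1\ \text{ for }\tau\ge\tau_0,\qquad
\hat D_{\tau i}=1\{\hat W_i'\hat\theta(\tau_l)>\te_n\}\ \text{ for }\tau\in[\tau_{l+1},\tau_l).
\]
The minimum is over $\mathbb R^p$, or over any set containing a ball of fixed radius around each $\theta(\tau)$. Finally, $\hat m(v,\tau)=P_J(v)'\hat\delta(\tau)$.

\section{Asymptotic Properties}

Let $\te$ be the limit of $\te_n$, and put
\[
D_\tau=1\{q(\tau)>\te\},\qquad x(\tau)=D_\tau W,\qquad \Omega(\tau)=E[f(\tau)x(\tau)x(\tau)'].
\]
Let $\bar{\mathcal V}$ be an interval that contains the $V_i$ and, with probability approaching one, the $\hat V_i$. Set $\zeta_0=\sup_{v\in\bar{\mathcal V}}\|P_J(v)\|$ and $r_n=\sqrt{J\ln n/n}$. The assumptions keep their original numbers and hold uniformly in $\tau\in\T$.

\begin{assumption}{A1}
The observations are i.i.d.\ from model \eqref{model}, and $T\|(X',R)\|\lesssim\zeta_0$.
\end{assumption}
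\begin{assumption}{A2}
The density of $F$ is uniformly bounded. Within a fixed distance of $q(\tau)$, it is uniformly Lipschitz and bounded away from zero.
\end{assumption}
\begin{assumption}{A3}
The derivative $m_v=\partial m/\partial v$ is bounded and Lipschitz on $\bar{\mathcal V}\times\T$.
\end{assumption}
\begin{assumption}{A4}
Uniformly over $a$ in the trimming set, $\hat v(a)-v(a)=O_p(\pi_{1n})$ with $\pi_{1n}=o(n^{-1/4})$, and
\[
\hat v(a)-v(a)=\Phi(a)+o_p(n^{-1/2}),\qquad \Phi(a)=\frac1n\sum_{j=1}^n\phi(a,A_j),\qquad E\phi(a,A)=0 .
\]
The function $\phi$ may depend on $n$, and $\phi(a,\cdot)$ is set to zero for trimmed $a$.
\end{assumption}
\begin{assumption}{A5}
The eigenvalues of $\Omega(\tau)$ lie between two positive constants $\underline c$ and $\bar c$.
\end{assumption}
\begin{assumption}{A6}
$\sup_{v\in\bar{\mathcal V}}|m(v,\tau)-P_J(v)'\delta(\tau)|\lesssim J^{-\kappa}$.
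\end{assumption}
\begin{assumption}{A7}
(i) $\te_n\to\te$, $\ \zeta_0r_n+\pi_{1n}+1/L=o(\te_n)$ and $nJ^{-2\kappa}\to0$.

(ii) $J^3\zeta_0^2\ln^3n/n\to0$ and $(|\te_n-\te|+\pi_{1n})J\ln n\to0$.
\end{assumption}

We have made the original wording precise in a few places. Its derivative bounds are read as giving the Lipschitz properties in A2 and A3. The envelope $\zeta_0$ for $W$, the mesh $O(1/L)$, the interiority of $\theta(\tau)$ and the validity of A6 at $\hat V_i$ are all used in the original proof. We have dropped the original eigenvalue condition on the score variance, A5(ii), and the conditions $nJ^{1-2\kappa}\to0$ and $J^{1-\kappa}\ln n\to0$. The following conditions are added.

\begin{assumption}{B}
\

(i) (Initial condition) For large $n$, $q(\tau_0)>\max\{\te,\te_n\}$ almost surely on $\{T=1\}$.

(ii) (Margin) $\|W1\{|q(\tau)-\te|\le t\}\|_P^2\lesssim t$ uniformly in $t>0$.

(iii) (Moments) $E\phi(A_1,A_2)^2\lesssim J\ln n$ and $E\phi(A_1,A_1)^2=o(n)$.

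(iv) (Basis) $\|\hat W-W\|_n=o_p(1)$.

(v) (Rates) $(\|\hat W-W\|_n^2+1/L)J\ln n=o_p(1)$.
\end{assumption}

Parts (i) and (iv) correspond to steps of the original proofs, which take the selector to be one above $\tau_0$ and take $\hat W-W$ to vanish. Part (ii) holds if, on $\{T=1\}$, $(X,R)$ is bounded and $q(\tau)$ has a bounded density given $V$. Part (iii) lets the variance of $\phi$ diverge, as it does for a nonparametric first step. \citet{cfk} impose analogues of (ii)--(iv). The condition on $L$ in (v) follows from A7 if $\te=0$, or if $\te_n-\te\gtrsim1/L$.

\begin{remark}
For the usual bases, the conditions on $\hat W-W$ follow from A7(ii) when the first step is accurate enough. If $|\hat V-V|\le t$, then $\|\hat W-W\|^2\le t\int_{|v-V|\le t}\|\partial_vP_J\|^2dv$. Since $V$ is uniform, $\|\hat W-W\|_n^2=O_p(\pi_{1n}^2\int\|\partial_vP_J\|^2dv)$. The integral is $O(J^2\zeta_0^2)$ for orthonormal polynomials and for normalized B-splines with equally spaced knots, so $\pi_{1n}\lesssim n^{-1/2}\ln n$ suffices. For these splines, $\hat W_i-W_i$ has $O(1)$ nonzero entries and each knot interval holds $O_p(n/J)$ observations. The bound then improves to $O_p(J^2\pi_{1n}^2)$, and $\pi_{1n}\lesssim (J/n)^{1/2}\ln n$ suffices.
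\end{remark}

The next three theorems correspond to Theorems 3, 4 and 5 of \citet{wang}.

\begin{theorem}\label{rate}
Under Assumptions A1--A7(i) and B(i)--(iv),
\[
\sup_{\tau\in\T}\|\hat\theta(\tau)-\theta(\tau)\|=O_p(r_n),\qquad
\sup_{\tau\in\T}\sup_{v\in\bar{\mathcal V}}|\hat m(v,\tau)-m(v,\tau)|=O_p(\zeta_0r_n+J^{-\kappa}).
\]
\end{theorem}

The main result involves one score for each estimation step:\footnote{Two signs inside the indicator of $G_{1i}$ are misprinted in the original.}
\[
G_{1i}(\tau)=x_i(\tau)(1\{Y_i<q_i(\tau)\}-\tau),\qquad
G_{2i}(\tau)=E[x(\tau)f(\tau)m_v(V,\tau)\phi(A,A_i)\mid A_i].
\]
The expectation is over an independent observation.

\begin{theorem}\label{main}
Under Assumptions A1--A7 and B, with $\xi_i(\tau)=-\Omega(\tau)^{-1}\{G_{1i}(\tau)+G_{2i}(\tau)\}$,
\[
\sup_{\tau\in\T}\Big\|\sqrt n\big(\hat\theta(\tau)-\theta(\tau)\big)-\frac1{\sqrt n}\sum_{i=1}^n\xi_i(\tau)\Big\|=o_p(1).
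\]
\end{theorem}

Let $S_1$ be the matrix that picks the coordinates $(\beta',\alpha)'$ out of $\theta$. The covariance function $\Sigma_n(s,t)=E[S_1\xi_i(s)\xi_i(t)'S_1']$ depends on $n$, so a limit theorem presupposes that it converges. If $\phi$ varies with $n$, its contribution also needs a Lindeberg-type condition. Call a process $z$ on $\T$, whose law may depend on $n$, \emph{regular} if, with $\bar z=\sup_\tau\|z(\tau)\|$,
\begin{equation}\label{reg}
E\sup_{s,t\in I}\|z(s)-z(t)\|^2\lesssim|I|\quad\text{and}\quad E[\bar z^21\{\bar z>\varepsilon\sqrt n\}]\to0
\end{equation}
for all intervals $I\subset\T$ and all $\varepsilon>0$.

\begin{theorem}\label{clt}
Let Assumptions A1--A7 and B hold, and let $\Sigma_n\to\Sigma$ pointwise. Suppose that $\phi$ is a fixed square-integrable function or, more generally, that $S_1\Omega^{-1}G_{2i}$ is regular. Then $\sqrt nS_1(\hat\theta-\theta)$ converges weakly, in the uniform norm on $\T$, to a centered Gaussian process with covariance function $\Sigma$.
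\end{theorem}

The proofs treat all half-space selectors at once. They therefore also apply when $\te_n$ is a statistic and the conditions on it hold in probability.

\section{Counterexamples}

This section shows that no part of Assumption B can simply be deleted. We do not claim that the parts are the weakest possible. The proofs in the Appendix do not depend on this section.

In the baseline design there is no $X$ and no trimming. Let $Z,V,U$ be independent uniforms, $R=Z+V$ and $Y=R-V+U$, so that $q(\tau)=Z+\tau$ and $f=1$. Take normalized cubic B-splines with equally spaced knots, an equally spaced grid, and
\[
J=\lfloor n^{1/20}\rfloor,\quad \tau_L=\tfrac14,\quad \tau_0=\tau_U=\tfrac34,\quad L=n,\quad \te_n=\te=\tfrac12,\quad \hat v=v,\quad \pi_{1n}=n^{-3/10}.
\]
All our assumptions hold. Each variation below still satisfies the original A1--A7, including the parts we dropped.

Let $\xi^c$ be the baseline influence function with selector $1\{Z>c\}$, and let $\Omega_c$ be the corresponding matrix. For $0\le c-\Delta<c\le3/4$,
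\begin{equation}\label{gap}
E\|\xi^c-\xi^{c-\Delta}\|^2=\tau(1-\tau)\operatorname{tr}(\Omega_c^{-1}-\Omega_{c-\Delta}^{-1})\asymp J\Delta .
\end{equation}
Consider $n^{-1/2}$ times a sum of $n$ centered i.i.d.\ vectors of norm $O(\zeta_0)$ and second moment $\sigma^2\gtrsim1$. Its fourth moment is $O(\sigma^4)$, so by the Paley--Zygmund inequality it is not $o_p(\sigma)$. Hence no estimator has both influence functions in \eqref{gap} when $J\Delta\gtrsim1$.

\begin{example}[Initial condition]
Take $\te_n=\te=1$. The estimator $\hat\theta(\tau_0)$ does not involve the threshold, so its influence function is still $\xi^0$. The original statement gives $\xi^{1/4}$.
\end{example}

\begin{example}[Margin]
Take $Y=\frac14+V^3+U$ and $\te_n=\frac12+n^{-1/10}$. Then $D_\tau=1$ almost surely on $\T$. Suppose the rate or the representation holds at $\tau_{L-1}$. On the support of the first B-spline the fitted values are then $\frac12+O_p(J^{-3})$, which is below $\te_n$ with probability approaching one. No observation there is selected at $\tau_L$, so the coefficient of that spline is arbitrary.
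\end{example}

\begin{example}[Moments]
Let $k(z)$ vanish for $z<\frac14$ and equal the quadratic Legendre polynomial of $[\frac14,1]$ elsewhere. Take $\te_n=\frac12+n^{-1/10}$ and $\hat v=v+\Phi$, with
\[
\phi(A_i,A_j)=n^{1/5}k(Z_i)V_i(1-V_i)(V_j-\tfrac12).
\]
Since $W$ is affine in $Z$ given $V$, we have $G_{2i}=0$ on $\T$. Apply Proposition \ref{key} of the Appendix with $\te_n$ in place of $\te$, $r=n^{-3/10}$ and $w=n^{-1/4}$. Its remainder is $o_p(n^{-2/5})$, and the first coordinate of $\Gamma(\tau_L)$ is
\[
-n^{-3/10}\cdot\sqrt n\,\En(V-\tfrac12)\cdot E\big[Rk(Z)V(1-V)1\{Z>\tfrac14+n^{-1/10}\}\big]+O_p(n^{-1/2}).
\]
The expectation has exact order $n^{-1/10}$, because $k(\frac14)\ne0$. The estimation error is therefore not $o_p(n^{-2/5})$, and both the rate and the representation fail.

For the second moment condition, keep $\te_n=\frac12$ and take $\phi(A_i,A_j)=n^{3/5}V_i(1-V_i)1\{A_i=A_j\}$. Again $G_{2i}=0$, while the same proposition gives a bias of order $n^{-2/5}$.
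\end{example}

\begin{example}[Basis]
Let $\hat v$ be $v$ rounded to a multiple of $1/n$, so that $\phi=0$. Use an orthonormal basis of the spline space whose first two elements span the linear functions. Theorem \ref{main} applies, and the other $J-2$ true coefficients are zero. Now multiply those $J-2$ functions by $1+\varepsilon$ at rational arguments. This leaves $\xi_i$ unchanged almost surely, but divides their estimated coefficients by $1+\varepsilon$. For $\varepsilon=J^{-1/2}$, the change in $\sqrt n\hat\theta$ is not $o_p(1)$, although $\|\hat W-W\|_n^2=O_p(1/J)$. For $\varepsilon=-1$, the coefficients are arbitrary.
\end{example}

\begin{example}[Grid]
Take $L=J$, so that the mesh is $\Delta=1/(2J)$. By Theorem \ref{rate}, the fitted values at $\tau_{L-1}$ are $q_i(\tau_L)+\Delta+O_p(\zeta_0r_n)$. Thus Proposition \ref{key}(i) applies at $\tau_L$ with $\te-\Delta$ in place of $\te$, $r=r_n$ and $w=n^{-1/4}$. The influence function is $\xi^{1/4-\Delta}$, whereas the original statement gives $\xi^{1/4}$. With the previous example, this shows that B(v) is sharp up to the logarithm.
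\end{example}

\begin{example}[Gaussian limit]
Take $\hat v=v+\Phi$ with $\phi(A_i,A_j)=\sqrt nZ_iV_i(1-V_i)(1\{V_j<1/n\}-1/n)$. Theorem \ref{main} applies. The first step contributes $(\#\{j:V_j<1/n\}-1)/6$ to $\sqrt n(\hat\alpha-\alpha)$, so the limit has a Poisson component. Theorem \ref{clt} therefore needs some further condition on $\phi$.
\end{example}

\section{Conclusion}

A regression in the TNS chain sees its predecessor only through the choice of a half-space. Once one regression has been linearized for all nearly correct half-spaces, errors cannot accumulate, however long the chain is. This yields the rate and the linear representation in one argument. We have not revisited the identification and bootstrap results of \citet{wang}.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proofs}

We use three textbook facts \citep[see][Chapters 2, 4 and 8]{versh}.
\begin{itemize}
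\item (Bernstein) A sum of independent centered variables, each bounded by $B$ and with total variance $\sigma^2$, exceeds $\sigma\sqrt{2\lambda}+B\lambda$ with probability at most $2e^{-\lambda}$.
\item (Nets) There is a set of at most $5^p$ unit vectors $u$ such that $\|y\|\le2\max_uu'y$ for all $y\in\mathbb R^p$.
\item (Counting) The points of $\mathbb R^k$ have at most $(N+1)^k$ membership patterns in $N$ given open half-spaces. The same holds for closed half-spaces.
\end{itemize}

Until the proof of Theorem \ref{rate}, assume A1--A6, B(i)--(ii) and $nJ^{-2\kappa}\to0$. Let $r\ge r_n$ and $w\to0$ be nonrandom sequences such that
\begin{equation}\label{rw}
\|\hat V-V\|_n=O_p(r),\qquad \|\hat W-W\|_n^2=O_p(w),\qquad \zeta_0r+\pi_{1n}=o(w\wedge\te_n).
\end{equation}
Only the constants in these assumptions matter, so $\te$ may depend on $n$. That freedom, and the case $r\ne r_n$, are used only in Section 4.

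Call $d=(d_i)$ a \emph{half-space selector} if $d_i=1\{\hat W_i'\gamma>\gamma_0\}$ for some $(\gamma,\gamma_0)$. Call it \emph{admissible at $\tau$} if, in addition,
\[
d_i=D_{\tau i}\ \text{ whenever }|q_i(\tau)-\te|>w,\qquad q_i(\tau)\ge\te_n/2\ \text{ whenever }d_i=1 .
\]
Write $\hat x_i=d_i\hat W_i$. All $O_p$ and $o_p$ statements below are uniform in $\tau\in\T$ and in the selectors $d$ admissible at $\tau$.

By A2, $\partial q/\partial\tau=1/f(\tau)\asymp1$ and $f(\tau)$ is Lipschitz in $\tau$. Choose an equally spaced set $\mathcal N\subset\T$ with spacing $\asymp w$, so fine that the point $\tau^\circ\in\mathcal N$ nearest to $\tau$ satisfies $|q(\tau)-q(\tau^\circ)|\le w$. This set is unrelated to the estimation grid.

\begin{lemma}[The design]\label{design}
The seminorms $\|W\|_P$, $\|W\|_n$ and $\|\hat W\|_n$ are $O_p(1)$. Each of the following is $O_p(\sqrt w)$:
\[
\|x(\tau)-x(\tau^\circ)\|_P,\quad \|x(\tau)-x(\tau^\circ)\|_n,\quad \|\hat x-x(\tau)\|_n,\quad \|\En f(\tau)\hat x\hat x'-\Omega(\tau)\| .
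\]
\end{lemma}

\begin{proof}
By B(i), $D_{\tau_0}=1$, so A2 and A5 give $\|W\|_P\lesssim1$. Hence $E\|W\|^4/n\lesssim\zeta_0^2J/n=o(w^2)$. Bounding the operator norm by the Frobenius norm, we have, for any bounded function $\chi$ of $A$,
\[
E\|\En\chi WW'-E\chi WW'\|^2\le E[\chi^2\|W\|^4]/n .
\]
The case $\chi=1$ and \eqref{rw} prove the first claim.

Let $I_\tau=1\{|q(\tau)-\te|\le2w\}$. Since $\partial q/\partial\tau\gtrsim1$, we have $\sum_{\tau\in\mathcal N}I_\tau\lesssim1$. Summing the last display over $\tau\in\mathcal N$ therefore gives $o(w^2)$ for $\chi=I_\tau$. For $\chi=f(\tau)D_\tau$ it gives $o(w)$, since $|\mathcal N|\lesssim1/w$. By Markov's inequality and B(ii),
\[
\max_{\tau\in\mathcal N}\|I_\tau W\|_n^2=O_p(w),\qquad
\max_{\tau\in\mathcal N}\|\En f(\tau)x(\tau)x(\tau)'-\Omega(\tau)\|=o_p(\sqrt w).
\]
If $I_{\tau^\circ i}=0$, then $d_i=D_{\tau i}=D_{\tau^\circ i}$. The first three bounds now follow from B(ii), the first maximum and \eqref{rw}. For the fourth, use \eqref{cs} to replace $f(\tau)$, $\hat x$ and $\Omega(\tau)$ by $f(\tau^\circ)$, $x(\tau^\circ)$ and $\Omega(\tau^\circ)$ at a cost of $O_p(\sqrt w)$, and apply the second maximum.
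\end{proof}

For $s\in[0,1]^n$, put $e_i(s)=1\{U_i<s_i\}-s_i$. Let $\mathcal S$ consist of the constant arrays in $[0,1]^n$ and the arrays $(F_i(\hat W_i'\theta))_i$ with $\theta\in\mathbb R^p$. Let $\mathcal C$ consist of the arrays $d\hat W$, $x(\tau)$ and $d\hat W-x(\tau)$, where $d$ is any half-space selector and $\tau\in\T$.

\begin{lemma}[The ranks]\label{noise}
With probability approaching one, for all $c\in\mathcal C$ and $s,t\in\mathcal S$,
\[
\|\En c\{e(s)-e(t)\}\|\lesssim r\|c\|_n|s-t|_\infty^{1/2}+\zeta_0r^2 .
\]
\end{lemma}

\begin{proof}
Condition on $A_1,\dots,A_n$. This fixes $\mathcal C$ and $\mathcal S$, and the $U_i$ remain independent and uniform. We may assume that all $\hat V_i\in\bar{\mathcal V}$, so that $\|c_i\|\lesssim\zeta_0$.

There are at most $(n+1)^{p+1}$ half-space selectors. By monotonicity in $\tau$, there are at most $n+1$ arrays $D_\tau$. The array $(\lfloor nF_i(\hat W_i'\theta)\rfloor)_i$ is determined by the $n^2$ conditions $F_i(\hat W_i'\theta)\ge k/n$, $1\le i,k\le n$. Each of them is trivial or defines a closed half-space in $\theta$. Thus, with $u$ in the net, $(u,c,\lfloor ns\rfloor,\lfloor nt\rfloor)$ takes $n^{O(J)}$ values.

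Fix one such value and put $z_i=u'c_i$. Round $s_i$ up to $s_i^*=\min\{1,(\lfloor ns_i\rfloor+1)/n\}$ if $z_i\ge0$, and down to $s_i^*=\lfloor ns_i\rfloor/n$ otherwise. Round $t_i$ in the opposite direction. For all $s,t$ with the given integer parts,
\[
z_i\{e_i(s)-e_i(t)\}\le z_i\{e_i(s^*)-e_i(t^*)\}+2|z_i|/n .
\]
The variables $z_i\{e_i(s^*)-e_i(t^*)\}$ are independent, centered and $O(\zeta_0)$. Their total variance is at most $n\|c\|_n^2(|s-t|_\infty+2/n)$. Apply Bernstein's inequality with $\lambda=KJ\ln n\le Knr^2$, where the constant $K$ is large enough for the union bound to vanish. The terms due to rounding are $O(\zeta_0r^2)$, because $n^{-1/2}\le r$. Maximizing over $u$ completes the proof.
\end{proof}

Define $b_i(\tau)=\hat W_i'\theta(\tau)-q_i(\tau)$ and
\[
\Gamma(\tau)=\En x(\tau)\{e(\tau)+f(\tau)b(\tau)\},\qquad \bar\theta(\tau)=\theta(\tau)-\Omega(\tau)^{-1}\Gamma(\tau).
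\]
Note that $\bar\theta(\tau)$ does not depend on the selector $d$.

\begin{proposition}\label{key}
(i) We have $\|\Gamma(\tau)\|=O_p(r)$. Uniformly in $\tau$ and admissible $d$, every minimizer of $\En d\rho_\tau(Y-\hat W'\theta)$ lies within $O_p(r\sqrt w)$ of $\bar\theta(\tau)$.

(ii) Suppose also that $1/L=o(w\wedge\te_n)$ and $\te_n-\te=o(w)$. Then, with probability approaching one, $\hat D_\tau$ is admissible at every $\tau$. Hence $\sup_\tau\|\hat\theta(\tau)-\bar\theta(\tau)\|=O_p(r\sqrt w)$.
\end{proposition}

\begin{proof}
We omit the argument $\tau$ from $x$, $f$, $b$, $\Omega$, $\Gamma$ and $\bar\theta$.

\medskip
\textit{Step 1. Linearizing the subgradient.} By A6,
\begin{equation}\label{bias}
b_i=m(\hat V_i,\tau)-m(V_i,\tau)+o(n^{-1/2})
\end{equation}
uniformly in $i$. So $\|b\|_n=O_p(r)$ and $|b|_\infty=O_p(\pi_{1n}+r)$. Lemma \ref{noise} with $(s,t)=(\tau,0)$ and \eqref{cs} give $\|\Gamma\|=O_p(r)$.

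Put $\Delta_i=\hat W_i'\theta-q_i(\tau)=\hat W_i'(\theta-\theta(\tau))+b_i$. Uniformly over $\|\theta-\bar\theta\|\le r$,
\[
\|\Delta\|_n=O_p(r),\qquad |\Delta|_\infty=O_p(\zeta_0r+\pi_{1n})=o_p(w\wedge\te_n).
\]
With probability approaching one, therefore, $\hat W_i'\theta>0$ whenever $d_i=1$. For these $i$, \eqref{rank} gives $1\{Y_i<\hat W_i'\theta\}=e_i(s)+s_i$, where $s_i=F_i(\hat W_i'\theta)$. The vector $g(\theta)=\En\hat x(1\{Y<\hat W'\theta\}-\tau)$ is a subgradient of the objective, and
\begin{align*}
g(\theta)-\Omega(\theta-\bar\theta)
={}&\En\hat x\{e(s)-e(\tau)\}+\En(\hat x-x)e(\tau)\\
&+\En(\hat x-x)fb+(\En f\hat x\hat x'-\Omega)(\theta-\theta(\tau))+\En\hat x(s-\tau-f\Delta).
\end{align*}
By A2, $|s_i-\tau|\lesssim|\Delta_i|$ and $|s_i-\tau-f_i\Delta_i|\lesssim\Delta_i^2$. The first two terms are $O_p(r\sqrt w)$ by Lemmas \ref{design} and \ref{noise}. So are the next two, by Lemma \ref{design} and \eqref{cs}. The last is at most a constant times $\|\hat x\|_n|\Delta|_\infty\|\Delta\|_n=o_p(rw)$. Thus
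\begin{equation}\label{lin}
\sup_{\|\theta-\bar\theta\|\le r}\|g(\theta)-\Omega(\theta-\bar\theta)\|=O_p(r\sqrt w).
\end{equation}

\textit{Step 2. Locating the minimizers.} Suppose the left side of \eqref{lin} is at most $Kr\sqrt w$ for all $\tau$ and $d$. Let $\varrho=2Kr\sqrt w/\underline c$, which is less than $r$ for large $n$. On the sphere $\|\theta-\bar\theta\|=\varrho$,
\[
(\theta-\bar\theta)'g(\theta)\ge\underline c\varrho^2-\varrho Kr\sqrt w>0 .
\]
By convexity, the objective increases strictly along every ray from $\bar\theta$ beyond this sphere. All minimizers therefore lie within $\varrho$ of $\bar\theta$, which proves (i).

\medskip
\textit{Step 3. Moving down the grid.} Fix $\varepsilon>0$. By (i), there is an $M$ such that the following event has probability at least $1-\varepsilon$ for large $n$: for all $\tau$, $|b|_\infty\le M(\pi_{1n}+r)$, and all minimizers for all admissible selectors lie within $Mr$ of $\theta(\tau)$. On this event the argument is deterministic.

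For $\tau\ge\tau_0$, the selector $\hat D_\tau=1$ is admissible by B(i). If $\hat D_{\tau_l}$ is admissible, then for $\tau\in[\tau_{l+1},\tau_l)$,
\[
|\hat W'\hat\theta(\tau_l)-q(\tau)|_\infty\lesssim M(\zeta_0r+\pi_{1n})+1/L=o(w\wedge\te_n).
\]
This bound does not depend on $l$. For large $n$ it is below both $w-|\te_n-\te|$ and $\te_n/2$, so $\hat D_\tau$ is admissible. Induction on $l$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Write $\phi_{ij}=\phi(A_i,A_j)$. By A4, the variables $\phi_{11},\dots,\phi_{1n}$ are orthogonal. So B(iii) gives
\begin{equation}\label{Phi}
E\|\Phi\|_n^2\le E\phi_{12}^2/n+E\phi_{11}^2/n^2\lesssim r_n^2,\qquad E\|\Phi\|_P^2=E\phi_{12}^2/n\lesssim r_n^2,
\end{equation}
where $\|\Phi\|_P$ integrates over the argument of $\Phi$ with the sample held fixed. Hence $\|\hat V-V\|_n=O_p(r_n)$. By A7(i) and B(iv), Proposition \ref{key} applies with $r=r_n$ and any $w$ that tends to zero slowly enough. This gives the first rate. The second follows from A6 and $\|P_J\|\le\zeta_0$.
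\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $r=r_n$. The first condition in A7(ii) says that $\zeta_0rJ\ln n\to0$. With the rest of A7(ii) and B(v), this lets us choose $w$ in Proposition \ref{key} so that $wJ\ln n\to0$, that is, $r\sqrt w=o(n^{-1/2})$. It remains to show that $\Gamma=\En(G_1+G_2)+o_p(n^{-1/2})$.

By \eqref{rank}, $x(\tau)e(\tau)=G_1(\tau)$. By \eqref{bias}, A3 and A4, $b_i=m_v(V_i,\tau)\Phi(A_i)+o_p(n^{-1/2})$ uniformly in $i$. With $y(\tau)=x(\tau)f(\tau)m_v(V,\tau)$, it therefore suffices to prove
\begin{equation}\label{proj}
\En y(\tau)\Phi-\En G_2(\tau)=o_p(n^{-1/2}).
\end{equation}
Here $\En G_2(\tau)=\int y(\tau)\Phi\,dP$, where $P$ is the law of $A$. By \eqref{cs}, \eqref{Phi}, A3 and Lemma \ref{design}, replacing $\tau$ by $\tau^\circ$ changes each term of \eqref{proj} by $O_p(r\sqrt w)$. So we may take $\tau\in\mathcal N$.

We use the usual projection of a V-statistic \citep[as in][Section 8]{nm}. With $H_{ij}=y_i\phi_{ij}-G_{2j}$, the left side of \eqref{proj} equals
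\[
\frac1{n^2}\sum_{i\ne j}H_{ij}+\frac1n\En y\,\phi(A,A)-\frac1n\En G_2 .
\]
The last two terms are $o_p(n^{-1/2})$ by \eqref{cs}, B(iii) and \eqref{Phi}. For $i\ne j$, $H_{ij}$ has mean zero given $A_i$ and also given $A_j$. Terms with different pairs $\{i,j\}$ are thus orthogonal, and
\[
E\Big\|\frac1{n^2}\sum_{i\ne j}H_{ij}\Big\|^2\le\frac{2E\|H_{12}\|^2}{n^2}\lesssim\frac{\zeta_0^2r^2}{n}=o(w^2/n).
\]
Summing over the $O(1/w)$ points of $\mathcal N$ gives $o(1/n)$, and Markov's inequality proves \eqref{proj}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
We use the following form of the bracketing central limit theorem. If $z_1,\dots,z_n$ are i.i.d.\ centered regular processes whose covariance function converges pointwise, then $n^{-1/2}\sum_iz_i$ converges weakly to the centered Gaussian process with the limiting covariance. This is Theorem 2.11.9 of \citet{vw}, applied to partitions of $\T$ into $O(\varepsilon^{-2})$ intervals, together with the Lindeberg--Feller theorem. By Theorem \ref{main}, we need only check that $S_1\xi_i$ is regular.

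Since $|D_t-D_s|\le1\{|q(s)-\te|\le C|t-s|\}$ for a constant $C$, A2 and B(ii) make $\Omega$ Lipschitz in $\tau$. Each column $u(\tau)$ of $\Omega(\tau)^{-1}$ is then bounded and Lipschitz. Put $\ell(\tau)=u(\tau)'x(\tau)$. For an interval $I$ and a fixed $s\in I$,
\[
\sup_{t\in I}|\ell(t)-\ell(s)|\le\int_I|\dot u(t)'W|\,dt+|u(s)'W|\,1\{|q(s)-\te|\le C|I|\}.
\]
The right side has $L^2$ norm $O(|I|^{1/2})$, by Minkowski's inequality and B(ii). Also $\sup_{t\in I}|e(t)-e(s)|\le1\{U\in I\}+|I|$ almost surely, and $U$ is independent of $\ell$. Hence $u'G_1=\ell e$ satisfies the first condition in \eqref{reg}. It is bounded by $O(\zeta_0)=o(\sqrt n)$, so adding it to a regular process gives a regular process. This proves the theorem when $S_1\Omega^{-1}G_{2i}$ is regular.

Finally, \eqref{cs} gives
\[
|u(t)'G_{2i}(t)|\lesssim\|\phi(\cdot,A_i)\|_P,\qquad
|u(t)'G_{2i}(t)-u(s)'G_{2i}(s)|\lesssim|t-s|^{1/2}\|\phi(\cdot,A_i)\|_P .
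\]
So $S_1\Omega^{-1}G_{2i}$ is regular whenever $\phi$ is fixed and square integrable.
\end{proof}

\end{document}
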